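# On the Exact Second-Order Asymptotics of Joint Source-Channel Coding with Finite-Alphabet Hierarchical Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder observes a memoryless source, and the decoder must reconstruct both this source and a hidden semantic source within given distortions. Shao et al. gave Gaussian approximations of converse and achievability bounds on the joint excess-distortion probability. We determine the exact second-order limit of this probability in two cases. Both assume finite alphabets, positive channel transition probabilities, and a unique, nondegenerate optimal test channel with an active semantic constraint.

In the first case the observable constraint may also be active, and no nontrivial cross-ratio of the channel equals one of the test channel. This holds for almost every channel. In the second case the observable constraint is slack, the test channel is parallelogram-free (automatic for binary semantic reconstructions), and the positive channel is arbitrary. The limit is a single-letter expression, attained by a hybrid digital-analog code. In the first case, if the channel dispersion is unique, the limit is strictly larger than the Gaussian converse. At small error probability, the channel and hidden-source fluctuations then combine through their standard deviations rather than their variances.

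## I. Introduction

In the semantic source model of Liu et al. [2], an observable source is correlated with a hidden one, and each has its own distortion constraint. Shao, Qi, Dai, Dai and Xiong [1] studied joint source-channel coding (JSCC) for this model at finite blocklength. Their criterion is the smallest probability $\epsilon^*(k,n)$ that either constraint is violated when $k$ source letters are sent in $n$ channel uses.

Let $C$ be the capacity and $R$ the semantic rate distortion function. The second-order regime is

$$nC-kR=L\sqrt k+o(\sqrt k),\qquad L\in\mathbb R. \tag{1}$$

Three fluctuations of order $\sqrt k$ matter here. They come from the observable source, the hidden source and the channel, and have normalized standard deviations $\sigma_x,\sigma_s,\sigma_c$. When the linear distortion relaxation of [1] is weighted by the Lagrange multipliers, the converse in [1, Theorem 3] takes the form

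$$\liminf\epsilon^*(k,n)\ge \Phi\Big(-L\big/\sqrt{\sigma_x^2+\sigma_s^2+\sigma_c^2}\Big). \tag{2}$$

The achievability approximation in [1, Theorem 4] comes from superposition coding. The two are reported to agree for a Gaussian source over a Gaussian channel, and the limit for other pairs is left undetermined.

For (2) to be tight, a favorable channel realization must compensate for an unfavorable hidden source, although the encoder sees neither. A digital code cannot do this, since a better channel brings nothing once the message has been decoded. Analog transmission can, but it is efficient only for special pairs. The problem is therefore to find how much of the channel fluctuation an arbitrary code can convert into distortion.

### A. Main Contributions

All results assume finite alphabets, a positive channel, and the regularity condition (A1) of Section II.

1) We prove a converse that improves (2), for pairs that are unmatched or have a parallelogram-free test channel (Theorem 2). It rests on a structure theorem: a conditional information density of any code with nonvanishing success probability fluctuates like that of a single-letter hybrid code (Theorem 1).

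2) We construct a code that meets this converse (Theorems 3 and 4). This gives the exact limit for unmatched pairs, with one or both constraints active. It also gives the exact limit for matched pairs when the observable constraint is slack and the test channel is parallelogram-free.

3) In these cases, for channels with a unique dispersion, we determine exactly when (2) is tight (Corollary 1). For unmatched pairs it never is, and the effective dispersion at small error probability is $\sigma_x^2+(\sigma_s+\sigma_c)^2$ (Corollary 2). In a binary example the limit is $3/4$ where (2) gives $1/2$.

### B. Related Work

Without a hidden source, the JSCC dispersion is due to Wang, Ingber and Kochman [3] and Kostina and Verdú [4]. Without channel noise, the dispersion was found in [5] for one constraint and by Yang et al. [6] for two. In all these results the variances add. Non-Gaussian JSCC limits caused by a nonunique channel dispersion are treated in [13] and the work cited there. The effect studied here persists when the dispersion is unique.

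Kochman, Ordentlich and Polyanskiy [7] proved an $\Omega(n^{-1/2})$ penalty in expected distortion for a binary problem with bandwidth expansion, and asked whether the threshold effect of digital codes is unavoidable. Like their converse and that of [8], ours uses an auxiliary observation of the source. Its other tools are blowing-up [19], revealing a random set of coordinates as in [14], and the junta method of Friedgut [15] and Bourgain [16].

Our code combines optimal uncoded transmission [9], hybrid coding [10], and unequal protection of source types [3]. Formulas that optimize a Gaussian probability for each source fluctuation, and then average, also occur in coding with side information [11], [12].

### C. Organization of the Paper

Section II gives the model. Sections III and IV present the converse and the code. Section V states the exact asymptotics, and Section VI evaluates them for binary sources. The longer proofs are in the appendices.

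## II. Problem Formulation and Important Notations

### A. Notations

Logarithms are natural, $\Phi$ is the standard normal distribution function, and $G_0$ is a standard normal variable. Single-letter variables are written $\mathsf S,\mathsf X,\mathsf A$, and blocks are written $S,X,Y,Z$. A kernel applied to strings is the product kernel. We write $d_H$ for Hamming distance and $o_P,O_P$ for orders in probability.

A *set of density $\theta$* contains each index independently with probability $\theta$, independently of the source and channel. Conditioning on $X_J=(X_j)_{j\in J}$ includes conditioning on $J$.

### B. System Model

All alphabets are finite. The pairs $(S_j,X_j)$, $j\le k$, are i.i.d., and $P_{\mathsf X}>0$. The encoder sends $Y=f(X)\in\mathcal Y^n$ over a memoryless channel $W$, without a cost constraint. The decoder maps the output $Z\in\mathcal Z^n$ to $(\hat S,\hat X)$. Block distortions are averages of finite per-letter distortions, and

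$$\epsilon^*(k,n)=\min\ \mathbb P\big[\mathsf d_s(S,\hat S)>\mathsf D_s\ \text{ or }\ \mathsf d_x(X,\hat X)>\mathsf D_x\big].$$

Randomization does not lower this minimum. All limits are taken along (1), and $\beta=R/C=\lim n/k$.

### C. Important Definitions

Let $\bar{\mathsf d}_s(b,\hat s)=\mathbb E[\mathsf d_s(\mathsf S,\hat s)\mid\mathsf X=b]$. We consider two regimes.

- **Regime (S), semantic-limited.** A *label* is a letter $a=\hat s$, and $R$ is the minimum of $I(\mathsf X;\mathsf A)$ subject to $\mathbb E\bar{\mathsf d}_s\le\mathsf D_s$. At the minimizer, some map $\chi$ satisfies $\mathbb E\,\mathsf d_x(\mathsf X,\chi(\mathsf A))<\mathsf D_x$. We set $\lambda_x=0$.
- **Regime (J), jointly limited.** A label is a pair $a=(\hat s,\hat x)$, and $R$ is the minimum under both constraints. The observable constraint has a finite Lagrange multiplier $\lambda_x>0$.

In both regimes $g(Z)$ denotes the decoder's label sequence. We make the following assumptions throughout.

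**(A1)** $R>0$, the minimizer $P_{\mathsf{XA}}$ is unique, and the semantic constraint has a finite multiplier $\lambda_s>0$. On the support $\mathcal A$ of $\mathsf A$, the posteriors $P_{\mathsf X|\mathsf A=a}$ are distinct. Moreover,

$$\sigma_s^2:=\lambda_s^2\,\mathbb E\,\mathrm{Var}[\mathsf d_s(\mathsf S,\mathsf A)\mid\mathsf X,\mathsf A]>0,$$

where $\mathsf S-\mathsf X-\mathsf A$ is a Markov chain. In regime (J), no nontrivial linear combination of $\bar{\mathsf d}_s(b,a)$ and $\mathsf d_x(b,a)$ is a function of $b$ alone on $\mathcal X\times\mathcal A$.

**(A2)** $C>0$, and all entries of $W$ are at least some $w>0$.

We delete duplicate rows of $W$. Let $Q$ be the capacity-achieving output distribution, and let $\mathcal Y^*=\{v:D(W(\cdot|v)\|Q)=C\}$. Recall that $D(W(\cdot|v)\|Q)\le C$ for every $v$.

Define

$$\Delta(b,a)=\lambda_s(\mathsf D_s-\bar{\mathsf d}_s(b,a))+\lambda_x(\mathsf D_x-\mathsf d_x(b,a)),$$

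$$\jmath(b)=-\log\sum_aP_{\mathsf A}(a)e^{\Delta(b,a)},\qquad q(b|a)=P_{\mathsf X}(b)\,e^{\jmath(b)+\Delta(b,a)}. \tag{3}$$

The optimality conditions [18], [6, Property 1] state that $\mathbb E\jmath(\mathsf X)=R$, that $\sum_bq(b|a)\le1$ for every label, and that $q(\cdot|a)=P_{\mathsf X|\mathsf A=a}$ for $a\in\mathcal A$. Put $\sigma_x^2=\mathrm{Var}\,\jmath(\mathsf X)$ and

$$r(x)=\Big(nC-\sum_j\jmath(x_j)\Big)\Big/\sqrt k .$$

Then $r(X)$ converges in law to $L-\sigma_xG_0$.

**Definition 1.** The source-channel pair is *matched* if

$$\frac{q(b|a)\,q(b'|a')}{q(b|a')\,q(b'|a)}=\frac{W(\zeta|v)\,W(\zeta'|v')}{W(\zeta'|v)\,W(\zeta|v')}\ne1$$

for some $a,a'\in\mathcal A$ and some letters $b,b',v,v',\zeta,\zeta'$. Otherwise it is *unmatched*.

The test channel is *parallelogram-free* if there are no $a_{00},a_{01},a_{10},a_{11}\in\mathcal A$ with $a_{00}\notin\{a_{01},a_{10}\}$ and

$$q(\cdot|a_{00})\,q(\cdot|a_{11})\propto q(\cdot|a_{01})\,q(\cdot|a_{10}).$$

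For a fixed test channel, the matched channels lie in finitely many hypersurfaces and so have measure zero. The parallelogram-free condition holds whenever $|\mathcal A|=2$. It also holds in regime (S), for any alphabet size, when $\bar{\mathsf d}_s(b,a)=c_0+c_1\mathbf 1\{a\ne b\}$ with $c_1>0$. The converse uses one further assumption.

**(A3)** The pair is unmatched, or the test channel is parallelogram-free.

**Definition 2 (Cells).** Let $u=(m,\alpha,\nu)$, where $m\ge0$, the maps $\alpha_1,\dots,\alpha_m:\mathcal Z\to\mathcal A$ are nonconstant, and $\nu=\nu_u$ is a positive distribution on $\mathcal Z$. For $\xi\in\mathcal X^m$ put

$$q_u(\xi|\zeta)=\prod_{l=1}^mq(\xi_l|\alpha_l(\zeta)),\qquad P_u(\xi,\zeta)=\nu(\zeta)\,q_u(\xi|\zeta).$$

We call $u$ a *cell* if for every $\xi$ there is an input $\phi_u(\xi)\in\mathcal Y^*$ with $P_u(\cdot|\xi)=W(\cdot|\phi_u(\xi))$.

A cell sends $m$ source letters uncoded in one channel use and produces exactly the optimal posteriors. An *empty* cell has $m=0$ and $\nu=W(\cdot|v)$ for some $v\in\mathcal Y^*$. It is an ordinary digital channel use.

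The set $\mathcal U$ of cells is finite. Indeed, modulo constant functions,

$$\log W(\cdot|\phi_u(\xi))=\log\nu+\sum_l\log q(\xi_l|\alpha_l(\cdot)).$$

Each summand takes at least two values as $\xi_l$ varies, so the sum takes at least $m+1$ values. Hence $m<|\mathcal Y|$. Also, $\alpha$ and $\phi_u$ determine $\nu$. Varying one letter of $\xi$ in the same identity shows that an unmatched pair has only empty cells.

**Definition 3 (Success profile).** Let $\Omega$ be the polytope of weights $\omega\in[0,\infty)^{\mathcal U}$ satisfying

$$\sum_u\omega_u\nu_u=\beta Q,\qquad \varrho_\omega(a):=P_{\mathsf A}(a)-\sum_u\omega_u\sum_{l}\nu_u(\alpha_l=a)\ge0\quad(a\in\mathcal A). \tag{4}$$

Let $\Omega_0\subseteq\Omega$ consist of the weights supported on empty cells. It is nonempty, since each capacity-achieving input distribution gives such a point. Put

$$\Sigma(\omega)=\sum_{u,\xi}\omega_uP_u(\xi)\ \mathrm{Cov}_{\zeta\sim W(\cdot|\phi_u(\xi))}\Big(\log\frac{\nu_u(\zeta)}{Q(\zeta)},\ \log\frac{W(\zeta|\phi_u(\xi))}{\nu_u(\zeta)}\Big),$$

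where Cov denotes the $2\times2$ covariance matrix. With independent $(T_1,T_2)\sim\mathcal N(0,\Sigma(\omega))$ and $G\sim\mathcal N(0,\sigma_s^2)$, define

$$\Psi(r)=\sup_{\omega\in\Omega,\ t\in\mathbb R}\mathbb P\big[T_1\ge t,\ \ G\le T_2+t+r\big]. \tag{5}$$

Define $\Psi_0$ in the same way, with $\Omega_0$ in place of $\Omega$.

Here $T_1$ is the part of the channel fluctuation that must clear a decoding threshold, and $T_2$ is the part converted into distortion. The probability in (5), and hence $\Psi$ and $\Psi_0$, are $1/\sigma_s$-Lipschitz in $r$.

## III. General Converse Bounds

### A. A Nonasymptotic Two-Sided Bound

The usual converse compares the distortion directly with $\imath=\log\frac{W(Z|Y)}{Q(Z)}$. We insert a conditional information density between them. For $J\subseteq\{1,\dots,k\}$ put

$$F=\log\frac{W(Z|Y)}{P(Z|X_J)}-\sum_{j\notin J}\jmath(X_j),\qquad \Delta_J=\sum_{j\in J}\Delta(X_j,g_j(Z)).$$

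We write $\Delta$ for the sum over all $j$.

**Lemma 1.** Let $X$ have any law $\tilde P\le P_{\mathsf X}^k/\kappa$, and compute $P(Z|X_J)$ under this law. For every code, every $J$ and every $\gamma>0$, with probability at least $1-2e^{-\gamma}/\kappa$,

$$\Delta_{J^c}-\gamma\ \le\ F\ \le\ \imath-\sum_j\jmath(X_j)-\Delta_J+\gamma. \tag{6}$$

*Proof.* By (3) and $\sum_bq(b|a)\le1$,

$$\mathbb E\,e^{\Delta_{J^c}-F}=\sum_{x,z}\tilde P(x)P(z|x_J)\prod_{j\notin J}\frac{q(x_j|g_j(z))}{P_{\mathsf X}(x_j)}\le\frac1\kappa,$$

$$\mathbb E\,e^{F+\Delta_J+\sum_j\jmath(X_j)-\imath}=\sum_{x_J,z}\tilde P(x_J)Q(z)\prod_{j\in J}\frac{q(x_j|g_j(z))}{P_{\mathsf X}(x_j)}\le\frac1\kappa .$$

Apply Markov's inequality to each. ∎

### B. Structure of Good Codes and the Converse Bound

The gain from (6) comes from identifying the fluctuations of $F$. Given positive distributions $\nu_1,\dots,\nu_n$ that depend on $X$, write $\imath=\imath_1+\imath_2$, where

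$$\imath_1=\sum_i\log\frac{\nu_i(Z_i)}{Q(Z_i)},\qquad \imath_2=\sum_i\log\frac{W(Z_i|Y_i)}{\nu_i(Z_i)},\qquad F_l=\imath_l-\mathbb E[\imath_l|X]. \tag{7}$$

Let $\mathcal G$ be the set of pairs $(x,z)$ with $\bar{\mathsf d}_s(x,g(z))\le\mathsf D_s+k^{-1/4}$ and, in regime (J), also $\mathsf d_x(x,g(z))\le\mathsf D_x$. For fixed $\kappa>0$ let

$$\mathcal T=\{x:\ \mathbb P[(x,Z)\in\mathcal G\mid X=x]\ge\kappa\}.$$

**Theorem 1 (Structure).** Assume (A1)–(A3). Consider a sequence of codes with $P_{\mathsf X}^k(\mathcal T)\ge\kappa$, and condition the source on $X\in\mathcal T$. There are weights $\omega(x)\in\Omega$, distributions $\nu_i=\nu_i^x$ from a fixed finite set of positive distributions, and densities $\delta_k\to0$ such that:

(a) on the event $(X,Z)\in\mathcal G$, the joint type of $(X,g(Z))$ is $P_{\mathsf{XA}}+o_P(1)$;

(b) $k^{-1}\mathrm{Cov}[(F_1,F_2)\mid X]=\Sigma(\omega(X))+o_P(1)$;

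(c) if $J$ has density $\delta_k$, then $F=F_2+c(X,J)+o_P(\sqrt k)$ for some function $c$.

The proof is in Appendix A. By (c), the fluctuation $F_1$ is absent from $F$. It therefore enters only the upper inequality in (6), where it acts as a threshold.

**Theorem 2 (Converse).** Under (A1)–(A3), in either regime,

$$\liminf\epsilon^*(k,n)\ge1-\mathbb E\,\Psi(L-\sigma_xG_0).$$

The proof is in Appendix B.

## IV. General Achievability Bounds and Coding Scheme

### A. Achievable Coding Scheme

Each source type $\hat P$ within $O(k^{-1/2})$ of $P_{\mathsf X}$ has its own codebook. Let $r$ be the common value of $r(x)$ on this type. The codebook uses a threshold $t$ and weights $\omega\in\Omega$ with $\varrho_\omega>0$, both chosen according to $r$. In regime (J) we take $\omega\in\Omega_0$.

*1) Template.* Choose nonnegative integers

$$n_{u,\xi}=n\omega_uP_u(\xi)/\beta+O(1),\qquad k_{a,b}=k\varrho_\omega(a)q(b|a)+O(\sqrt k), \tag{8}$$

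with $\sum n_{u,\xi}=n$, and with $n_{u,\xi}=0$ when $\omega_u=0$. The template has $n_u=\sum_\xi n_{u,\xi}$ copies of cell $u$, each with $m$ ordered slots. It also has $\sum_bk_{a,b}$ free slots with label $a$.

When $n_{u,\xi}$ copies of $u$ hold $\xi$, and $k_{a,b}$ free slots with label $a$ hold $b$, we require the total letter counts to be $k\hat P$. We also require

$$\bar\Delta:=\sum_{a,b}k_{a,b}\Delta(b,a)+\sum_{u,\xi,\zeta}n_{u,\xi}P_u(\zeta|\xi)\sum_l\Delta(\xi_l,\alpha_l(\zeta))=(t+r)\sqrt k+O(1). \tag{9}$$

In regime (J) we further require $0\le k\mathsf D_x-\sum k_{a,b}\,\mathsf d_x(b,a)=O(1)$. Appendix C shows that such integers exist.

*2) Codebook generation.* A *layout* consists of a bijection from slots to source positions and a bijection from cell copies to channel positions. It *fits* $x$ if the slot contents have the counts (8). Let $p_{\rm fit}$ be the probability that a uniform layout fits a word of type $\hat P$. Draw $M_{\hat P}=\lceil k/p_{\rm fit}\rceil$ independent uniform layouts.

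*3) Encoder.* Select the first layout that fits $x$ in the codebook of its type. At the channel position of a cell $u$ holding $\xi$, send $\phi_u(\xi)$.

*4) Decoder.* Among all codebooks, look for a unique layout with

$$\sum_i\log\frac{\nu_{u_i}(Z_i)}{Q(Z_i)}>\log M_{\hat P}+k^{1/4}, \tag{10}$$

where $u_i$ is its cell at channel position $i$. Free slots receive their labels, and slot $l$ of the cell at position $i$ receives $\alpha_l(Z_i)$. In regime (S), apply $\chi$ to obtain $\hat X$.

### B. Achievability Bounds

**Theorem 3 (Achievability).** Assume (A1) and (A2). In regime (S),

$$\limsup\epsilon^*(k,n)\le1-\mathbb E\,\Psi(L-\sigma_xG_0).$$

In regime (J), the same bound holds with $\Psi_0$ in place of $\Psi$.

The proof is in Appendix C.

## V. Exact Second-Order Asymptotics for Block-wise Transmission

**Theorem 4.** Assume (A1) and (A2), and suppose that either

(i) the pair is unmatched, in regime (S) or (J); or

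(ii) the test channel is parallelogram-free, in regime (S).

Then, along (1),

$$\boxed{\ \lim\epsilon^*(k,n)=\epsilon(L):=1-\mathbb E\,\Psi(L-\sigma_xG_0).\ }$$

*Proof.* Both cases imply (A3). In case (i) all cells are empty, so $\Psi=\Psi_0$. Combine Theorems 2 and 3. ∎

For the two corollaries, suppose that all capacity-achieving input distributions have the same dispersion $V$, and put $\sigma_c^2=\beta V$. By (A2), $V>0$.

**Corollary 1.** Under the assumptions of Theorem 4, $\epsilon(L)$ equals the Gaussian bound (2) if some $\omega\in\Omega$ is supported on cells with $\nu_u=Q$. Otherwise it is strictly larger for every $L$.

*Proof.* By (4), each $\omega$ induces a capacity-achieving input distribution, so $\mathrm{Var}(T_1+T_2)=\sigma_c^2$. The event in (5) is contained in $\{G-T_1-T_2\le r\}$. Hence

$$\Psi(r)\le\Phi\Big(r\big/\sqrt{\sigma_s^2+\sigma_c^2}\Big).$$

Since $W>0$, we have $\mathrm{Var}\,T_1=0$ exactly when every cell in use has $\nu_u=Q$. In that case $t=0$ gives equality.

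Otherwise $\mathrm{Var}\,T_1>0$ throughout $\Omega$. The probability in (5) is then continuous in $(\omega,t)$ and vanishes uniformly as $|t|\to\infty$, so the supremum is attained. At the maximizer, $\{T_1<t,\ G-T_1-T_2\le r\}$ has positive probability, so the inequality is strict. Average over $r=L-\sigma_xG_0$. ∎

**Corollary 2.** In case (i) of Theorem 4,

$$\epsilon(L)=1-\mathbb E\Big[\max_t\ \Phi\Big(\frac{-t}{\sigma_c}\Big)\,\Phi\Big(\frac{t+L-\sigma_xG_0}{\sigma_s}\Big)\Big]. \tag{11}$$

This is strictly larger than the bound (2). Moreover, with $\sigma^2=\sigma_x^2+(\sigma_s+\sigma_c)^2$,

$$\Phi(-L/\sigma)\le\epsilon(L)\le2\,\Phi(-L/\sigma).$$

*Proof.* For empty cells, $T_2=0$, $\mathrm{Var}\,T_1=\sigma_c^2$ and $\nu_u\ne Q$. This gives (11) and, by Corollary 1, strictness.

Let $\rho=r/(\sigma_s+\sigma_c)$. The smaller of $-t/\sigma_c$ and $(t+r)/\sigma_s$ is at most $\rho$, and both equal $\rho$ for one value of $t$. Thus $\Phi(\rho)^2\le\Psi(r)\le\Phi(\rho)$. Use $1-\Phi(\rho)^2\le2\Phi(-\rho)$ and average over $r$. ∎

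*Remark 1.* In the setting of Corollary 2, the backoff $L$ needed for error probability $\epsilon$ is asymptotic to $\sigma\,\Phi^{-1}(1-\epsilon)$ as $\epsilon\to0$. The effective dispersion $\sigma^2$ exceeds the one in (2) by $2\sigma_s\sigma_c$, and it can be twice as large.

## VI. Transmission of Binary Sources over a BSC

Let $W$ be a binary symmetric channel (BSC) with crossover probability $p\in(0,\frac12)$. Put $\ell(s)=\log\frac{1-s}s$, so that $V=p(1-p)\ell(p)^2$. Let $p_s\in(0,\frac12)$.

### A. Semantic-Limited Regime

Let $\mathsf X$ be Bernoulli$(p_x)$ with $p_x\le\frac12$, and let $\mathsf S$ be $\mathsf X$ flipped with probability $p_s$. Both distortions are Hamming. Take $\mathsf D_s=p_s+(1-2p_s)D$ with $0<D<\min\{p_x,\mathsf D_x\}$. Then $q$ is a BSC$(D)$, $P_{\mathsf A}(1)=p_a:=(p_x-D)/(1-2D)$, and

$$\sigma_x^2=p_x(1-p_x)\ell(p_x)^2,\qquad\sigma_s^2=\frac{p_s(1-p_s)}{(1-2p_s)^2}\,\ell(D)^2 .$$

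Theorem 4(ii) applies for all these parameters.

If $D\ne p$, the pair is unmatched and (11) holds. For example, take $p_x=\frac12$ and choose $p_s$ so that $\sigma_s=\sigma_c$. Log-concavity of $\Phi$ gives

$$\epsilon(L)=1-\Phi\big(L/(2\sigma_c)\big)^2 .$$

At $L=0$ this is $3/4$, whereas (2) gives $1/2$.

If $D=p$, the nonempty cells have $m=1$, a bijective $\alpha_1$, and uniform $\nu$. By (4), their total weight $\omega$ ranges over $[0,2p_a]$. Here $2p_a\le\beta$ by strict concavity of mutual information, with equality only at $p_x=\frac12$. Therefore

$$\Psi(r)=\sup_{0\le\omega\le2p_a,\ t}\ \Phi\Big(\frac{-t}{\sqrt{(\beta-\omega)V}}\Big)\,\Phi\Big(\frac{t+r}{\sqrt{\sigma_s^2+\omega V}}\Big),$$

where the first factor means $\mathbf 1\{t\le0\}$ if $\omega=\beta$.

Thus, when $D=p$, the bound (2) is attained exactly when $p_x=\frac12$. By continuity, for fixed $L$ and $p_x$ slightly below $\frac12$, the limit lies strictly between (2) and the digital value (11).

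### B. Jointly Limited Regime

Let $\mathsf X$ consist of two independent fair bits, and let $\mathsf S$ be the first bit flipped with probability $p_s$. Let $\mathsf d_s$ be Hamming distortion, and let $\mathsf d_x$ count the wrong bits. For $0<D_1<D_2<\frac12$, take $\mathsf D_s=p_s+(1-2p_s)D_1$ and $\mathsf D_x=D_1+D_2$.

The optimality conditions hold with $\lambda_x=\ell(D_2)$ and $(1-2p_s)\lambda_s=\ell(D_1)-\ell(D_2)$. Labels with $\hat s\ne\hat x_1$ have $\sum_bq(b|a)<1$ and are unused. On the other four labels, $q$ is the invertible product of a BSC$(D_1)$ and a BSC$(D_2)$. Thus (A1) holds in regime (J). Formula (11) is exact whenever

$$\ell(p)\notin\{\ell(D_1),\ \ell(D_2),\ \ell(D_1)\pm\ell(D_2)\}.$$

## VII. Conclusion

For regular finite-alphabet hierarchical sources and positive channels, we found the exact second-order limit for unmatched pairs, and for matched pairs in the semantic-limited regime with a parallelogram-free test channel.

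Several cases remain open. For matched pairs with both constraints active, we have not shown that our bounds meet. Our converse does not cover matched pairs whose test channel contains a parallelogram. Channels with zero entries, cost constraints and the Gaussian model of [1] are not treated, and the proof gives no rate of convergence.

## Appendix A: Proof of Theorem 1

Throughout, $X$ is conditioned on $\mathcal T$, and $h=H(\mathsf X|\mathsf A)$. For a set $B$ of channel positions, $Z^B$ is obtained from $Z$ by resampling the coordinates in $B$, independently given $X$.

A *replica* given $(Z,X_J)$ is a word $X'$ drawn from the posterior of $X$ given these data, conditionally independently of $X$. The joint law is symmetric in $X$ and $X'$. Given $(X,X',J)=(x,x',J)$, the law of $Z$ is proportional to $W(z|f(x))W(z|f(x'))/P(z|x_J)$. This gives the following *bounded-ratio property*: changing one coordinate of $z$ changes its conditional probability by a factor of at most $w^{-3}$.

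### Step 1: An almost optimal label sequence

Let $\tilde Z=\tilde Z(X,Z)$ be a nearest point to $Z$ with $(X,\tilde Z)\in\mathcal G$. Given $X$, the distance $d_H(Z,\tilde Z)$ has variance at most $n$ by the Efron–Stein inequality, and it vanishes with probability at least $\kappa$. Its mean is therefore at most $\sqrt{n/\kappa}$. Fano's inequality, applied coordinatewise, gives $H(\tilde Z|Z)=o(k)$.

The type of $X$ converges in probability to $P_{\mathsf X}$, and $H(X)=kH(\mathsf X)+o(k)$. Since $I(X;Z)\le nC$, we have $H(X|Z)\ge kh-o(k)$. If $\hat P$ is the joint type of $(X,g(\tilde Z))$, counting conditional type classes gives

$$kh-o(k)\le H(X|g(\tilde Z))\le k\,\mathbb E H_{\hat P}(\mathsf X|\mathsf A)+O(\log k).$$

Every subsequential limit law of $\hat P$ is supported on feasible test channels. On these, the conditional entropy is at most $h$, with equality only at $P_{\mathsf{XA}}$. Hence $\hat P\to P_{\mathsf{XA}}$ in probability. This proves (a), because $\tilde Z=Z$ on $\mathcal G$.

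Let $A=A(X,Z)$ be $g(\tilde Z)$ with labels outside $\mathcal A$ replaced by a fixed element of $\mathcal A$. The joint type of $(X,A)$ also tends to $P_{\mathsf{XA}}$, and

$$H(A|Z)=o(k),\qquad-\mathbb E\log q(X|A)=kh+o(k),\qquad H(X|Z)=kh+o(k). \tag{12}$$

The last equality uses $H(X|Z)\le H(A|Z)+H(X|A)$.

In particular, $I(X;Z)=nC-o(k)$. If $\hat P_Y$ is the type of $Y$, then $I(X;Z)\le n\,\mathbb E I(\hat P_Y,W)+O(\log k)$. Thus $I(\hat P_Y,W)\to C$ in probability, which implies

$$\hat P_Y(\mathcal Y^*)=1-o_P(1),\qquad\hat P_YW=Q+o_P(1). \tag{13}$$

### Step 2: Posteriors and stability of the labels

For $J$ of density $\theta$, let $p_j$ be the posterior of $X_j$ given $(Z,X_{J\setminus j})$. Let $p_j^+$ be the posterior when $A$ is also given. Order the source positions by independent uniform times. The chain rule in this order, together with (12), gives

$$\int_0^1\sum_j\mathbb ED(p_j^+\|q(\cdot|A_j))\,d\theta=-H(X|Z,A)-\mathbb E\log q(X|A)=o(k),$$

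$$\int_0^1\sum_j\mathbb ED(p_j^+\|p_j)\,d\theta=I(X;A|Z)=o(k).$$

By Pinsker's inequality, the integral over $\theta$ of $k^{-1}\sum_j\mathbb E\|p_j-q(\cdot|A_j)\|_1$ tends to zero. We can therefore choose $\delta_k\to0$ and $\theta_k\to1$ such that

$$\frac1k\sum_j\mathbb E\|p_j-q(\cdot|A_j)\|_1\to0\quad\text{at both densities }\delta_k\text{ and }\theta_k. \tag{14}$$

Next, let $(X,Z')$ have the same law as $(X,Z)$, let $A'=A(X,Z')$, and let $B$ be independent of $(X,Z)$. We claim that, for a constant $c_0>0$,

$$c_0\,\mathbb E\,d_H(A,A')\le H(Z'|Z,B)+o(k). \tag{15}$$

To see this, predict $X_j$ by the distribution proportional to $\sqrt{q(\cdot|A_j)q(\cdot|A_j')}$. The posteriors are distinct, so the normalizing sum is at most $e^{-c_0}$ when $A_j\ne A_j'$. By (12),

$$H(X|A,A')\le kh-c_0\,\mathbb E\,d_H(A,A')+o(k).$$

On the other hand,

$$H(X|A,A')\ge H(X|Z)-H(Z'|Z,B)-H(A|Z)-H(A'|Z').$$

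These two bounds prove (15).

### Step 3: Each label depends on few outputs

The next lemma is a variant of the junta theorems of [15], [16], and its proof follows Friedgut's argument.

**Lemma 2.** Let $Z$ have a product law whose marginal probabilities are all at least $w$. For all $K,\varepsilon>0$ there are $\eta\in(0,1)$ and $K'$, depending only on $K,\varepsilon,w$, with the following property. If $\varphi:\mathcal Z^n\to\{0,1\}$ satisfies $\mathbb P[\varphi(Z)\ne\varphi(Z^B)]\le K\eta$ for $B$ of density $\eta$, then some set $N$ with $|N|\le K'$ satisfies $\mathbb P[\varphi(Z)\ne\varphi(Z^{N^c})]\le\varepsilon$.

*Proof.* Write $\varphi=\sum_U\varphi_U$ for the orthogonal (Efron–Stein) decomposition. Let $\mathrm T_\rho\varphi=\sum_U\rho^{|U|}\varphi_U$ and $\mathrm L_i\varphi=\sum_{U\ni i}\varphi_U$. The general hypercontractivity theorem [17, Chapter 10] gives $\|\mathrm T_{\rho_0}\psi\|_2\le\|\psi\|_{4/3}$ for all $\psi$, where $\rho_0=w^{1/4}/\sqrt3$.

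With $\rho=1-\eta$, the hypothesis reads $2\sum_U(1-\rho^{|U|})\|\varphi_U\|_2^2\le K\eta$. Since $s\rho^{2s}\le(1-\rho^s)/\eta$ for integers $s\ge0$,

$$\|\varphi-\mathrm T_\rho\varphi\|_2^2\le K\eta,\qquad\sum_i\|\mathrm L_i\mathrm T_\rho\varphi\|_2^2\le K.$$

Let $\psi=\min\{1,(3\mathrm T_\rho\varphi-1)^+\}$. Then $\mathbb P[\psi\ne\varphi]\le9K\eta$ and $\sum_i\|\mathrm L_i\psi\|_2^2\le9K$. Take $N=\{i:\|\mathrm L_i\psi\|_2^2>\eta\}$, so that $|N|\le9K/\eta$.

For $i\notin N$ we have $\mathbb P[\psi(Z)\ne\psi(Z^{\{i\}})]\le(18K+2)\eta$. Hence $\mathrm L_i\psi$ is supported on a set of probability at most $\tau=(18K+2)\eta/w$. Hölder's inequality gives $\|\mathrm L_i\psi\|_{4/3}^2\le\sqrt\tau\,\|\mathrm L_i\psi\|_2^2$. Splitting according to whether $|U|>s$, we obtain

$$\sum_{U\not\subseteq N}\|\psi_U\|_2^2\le\frac{9K}s+\rho_0^{-2s}\sum_{i\notin N}\|\mathrm T_{\rho_0}\mathrm L_i\psi\|_2^2\le9K\Big(\frac1s+\rho_0^{-2s}\sqrt\tau\Big).$$

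The probability to be bounded is at most twice this quantity plus $18K\eta$. Choose $s$ large and then $\eta$ small. ∎

Apply (15) to $Z'=Z^B$, with $B$ of density $\eta$. The expected fraction of changed labels is at most $K_0\eta+o(1)$, where $K_0$ does not depend on $\eta$. By Markov's inequality, for large $k$ the hypothesis of Lemma 2 holds with $K=2K_0/\varepsilon$ for all the functions $\mathbf 1\{A_j(x,\cdot)=a\}$, outside a set of pairs $(x,j)$ of probability at most $\varepsilon$.

Take the union over $a$ of the resulting sets, and rescale $\varepsilon$. For every $\varepsilon>0$ and all large $k$, we obtain sets $N_j^x$ of size at most $K(\varepsilon)$ with

$$\frac1k\sum_j\mathbb P\Big[A_j(X,Z)\ne A_j\big(X,Z^{(N_j^X)^c}\big)\Big]\le\varepsilon. \tag{16}$$

We may also assume that, for each $x$, every $i$ lies in at most $K(\varepsilon)$ of these sets. Indeed, at most $K(\varepsilon)k/d$ coordinates lie in more than $d$ of them. Resampling these coordinates moves $Z$ within a Hamming ball of that radius. For large $d$, (15) with constant $B$ shows that this changes an expected fraction at most $\varepsilon$ of the labels. Deleting these coordinates from all the sets thus preserves (16) with $2\varepsilon$.

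### Step 4: Each label depends on at most one output

Fix $\varepsilon$, with its sets $N_j^x$ and bound $K=K(\varepsilon)$. Take a second family $\bar N_j^x$ from Step 3, with errors $\varepsilon_k\to0$ so slowly that $K(\varepsilon_k)(1-\theta_k)\to0$. Fixing the resampled values in (16) gives functions $\bar A_j(x,z)$ that depend on $z$ only through $\bar N_j^x$ and differ from $A_j$ with average probability $o(1)$.

Let $J$ have density $\theta_k$. Since the channel is memoryless,

$$\sum_iI(X;Z_i\mid Z_{\{i\}^c},X_J)\le I(X;Z|X_J)\le(1-\theta_k)k\log|\mathcal X|.$$

The $i$-th term is the expected divergence between $W(\cdot|Y_i)$ and the predictive law of $Z_i$. Estimate $Y_i$ by the row of $W$ nearest to this law. The rows are distinct, so by Pinsker's inequality the expected number of errors is $O((1-\theta_k)k)$. The expected posterior mass, given $(Z,X_J)$, of the wrong values of $Y_i$ is at most twice the error probability of this estimate.

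Let $j$ be uniform and independent. Call $(x,z)$ *regular* for $(j,J)$ if:

- (r1) $A_j(x,z)=\bar A_j(x,z)$;
- (r2) $\|p_j-q(\cdot|A_j(x,z))\|_1\le\tau_k$;
- (r3) $\mathbb P[Y_i=f_i(x)\text{ for all }i\in\bar N_j^x\mid z,x_{J\cup j}]\ge1-\tau_k$.

If $\tau_k\to0$ slowly enough, $(X,Z)$ is regular with probability $1-o(1)$. For (r2) this is (14). For (r3), use the preceding estimate, the bound $K(\varepsilon_k)$ on the number of sets containing each $i$, and $\mathbb P[j\in J]\to1$.

Let $X'$ be a replica given $(Z,X_{J\setminus j})$. Let $\mathcal C$ be the set of strings that agree with $Z$ outside $N_j^X$. By the bounded-ratio property, the probability that regularity fails somewhere on $\mathcal C$ is at most $(|\mathcal Z|w^{-3})^K$ times the probability that it fails at $Z$. So, with probability $1-o(1)$, both $(X,z)$ and $(X',z)$ are regular for all $z\in\mathcal C$.

Given a regular $(X,Z)$ and $(j,J)$, each value of $X_j'$ has probability bounded away from zero, by (r2). Hence the following holds with probability $1-o(1)$ for the realized word $x$. For every $b'\in\mathcal X$ there is a word $x'$ with $x'_j=b'$ and $x'_{J\setminus j}=x_{J\setminus j}$ such that both words are regular throughout $\mathcal C$.

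Fix such a realization and such an $x'$. Put $b=x_j$, $y=f(x)$ and $y'=f(x')$. The posterior $p_j$ is the same for both words. By (r2) and distinctness of the posteriors, $A_j(x,z)=A_j(x',z)=:a(z)$ on $\mathcal C$. Let $\mathcal I\subseteq N_j^x$ be the set of coordinates on which $a(\cdot)$ depends. By (r1), $\mathcal I\subseteq\bar N_j^x\cap\bar N_j^{x'}$.

If $z,z'\in\mathcal C$ differ only on $\mathcal I$, then Bayes' rule and (r3) give

$$\frac{P(z'|x_{J\cup j})}{P(z|x_{J\cup j})}=\mathbb E\Big[\prod_{i\in\mathcal I}\frac{W(z_i'|Y_i)}{W(z_i|Y_i)}\ \Big|\ z,x_{J\cup j}\Big]=\prod_{i\in\mathcal I}\frac{W(z_i'|y_i)}{W(z_i|y_i)}+o(1).$$

Divide by the same identity for $x'$, and use Bayes' rule and (r2). This yields

$$\frac{q(b|a(z'))\,q(b'|a(z))}{q(b|a(z))\,q(b'|a(z'))}=\prod_{i\in\mathcal I}\frac{W(z_i'|y_i)\,W(z_i|y_i')}{W(z_i|y_i)\,W(z_i'|y_i')}. \tag{17}$$

At first this holds up to $o(1)$. Both sides range over finite sets independent of $k$, so it is exact for large $k$.

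Suppose the pair is unmatched and $\mathcal I\ne\emptyset$. Choose $z,z'$ differing in one coordinate with $a(z)\ne a(z')$, and choose $b'$ so that the left side of (17) is not $1$. This contradicts Definition 1.

In general, (17) for all $b'$ shows that $\log q(\cdot|a(z))$, modulo constant vectors, is a sum over $i\in\mathcal I$ of nonconstant functions of $z_i$. If $|\mathcal I|\ge2$, varying two coordinates produces a parallelogram. Thus (A3) gives $|\mathcal I|\le1$.

Now return to (16). With probability $1-o(1)$, the resampled values leave a function of at most one coordinate. Replace it by a constant otherwise, and fix the best resampled values for each $(x,j)$. The average error is at most $\varepsilon+o(1)$.

Since $\varepsilon$ is arbitrary, there are $\mathcal A$-valued functions $\alpha_j^x(z)$, each constant or a nonconstant function of one coordinate, with

$$\mathbb E\,d_H\big(A(X,Z),\alpha^X(Z)\big)=o(k). \tag{18}$$

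### Step 5: Identification of the cells

Let $\Lambda_i^x$ be the set of $j$ for which $\alpha_j^x$ depends on $z_i$. These sets are disjoint. Put $\xi_i^x=x_{\Lambda_i^x}$, and define $u_i^x=(m,\alpha,\nu)$ as follows. The number $m$ is $|\Lambda_i^x|$, the list $\alpha$ contains the corresponding maps in increasing order of $j$, and

$$\nu(\zeta)\propto W(\zeta|f_i(x))\big/q_u(\xi_i^x|\zeta).$$

Thus $P_u(\cdot|\xi_i^x)=W(\cdot|f_i(x))$. For fixed $d$, the triples with $m\le d$ lie in a finite set independent of $k$, and at most $k/d$ indices have $m>d$.

From now on $J$ has density $\delta_k$, and $X'$ is a replica given $(Z,X_J)$. Let $\mu$ be the law of $(X,J,Z,X')$.

*The two words have almost the same triples.* By (14) and (18), the four sequences $A(X,Z)$, $A(X',Z)$, $\alpha^X(Z)$ and $\alpha^{X'}(Z)$ are within expected distance $o(k)$ of each other. If $\alpha_j^X$ and $\alpha_j^{X'}$ are different functions, they disagree on some assignment of at most two coordinates. By the bounded-ratio property, this assignment has conditional probability bounded away from zero. So the functions themselves differ for only $o(k)$ indices $j$ in expectation. Each such $j$ affects at most two channel positions.

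Define $\tilde\mu(x,J,z,x')=\mu(x,J,z)\,q(x'|\alpha^x(z))$. By (12), $\delta_k\to0$, and the closeness just noted,

$$D(\mu\|\tilde\mu)=-H(X|Z,X_J)-\mathbb E\log q(X'|\alpha^X(Z))=o(k). \tag{19}$$

Under $\tilde\mu$, given $(x,J,x')$, the $Z_i$ are independent, with laws

$$\pi_i(\zeta)\propto W(\zeta|f_i(x))\,q_{u_i^x}(x'_{\Lambda_i^x}|\zeta).$$

Divergence from a product measure dominates the sum of the marginal divergences. Hence (19) gives $\sum_i\mathbb ED(\mu_{Z_i|X,J,X'}\|\pi_i)=o(k)$. The same holds for the laws $\pi_i'$ obtained by interchanging the two words. Thus $\sum_i\mathbb E\|\pi_i-\pi_i'\|_1^2=o(k)$.

Suppose the set $\Lambda_i$ and its maps are the same for both words. Then $\pi_i$ and $\pi_i'$ are obtained from the respective distributions $\nu$ by multiplying by the same function $q_u(\xi_i^x|\cdot)q_u(\xi_i^{x'}|\cdot)$ and normalizing. If $m\le d$ and the two distributions $\nu$ differ, then $\|\pi_i-\pi_i'\|_1\ge c_d>0$. Letting $k\to\infty$ and then $d\to\infty$ gives

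$$\mathbb E\,\#\{i:(\Lambda_i^X,u_i^X)\ne(\Lambda_i^{X'},u_i^{X'})\}=o(k). \tag{20}$$

*Almost all triples are cells.* Let $e_u^x(\xi)=k^{-1}\#\{i:u_i^x=u,\ \xi_i^x=\xi\}$ and $\omega_u^x=\sum_\xi e_u^x(\xi)$. Define

$$\Pi_u(\xi,\xi')=\sum_\zeta P_u(\zeta|\xi)\,q_u(\xi'|\zeta).$$

This is a positive stochastic matrix with stationary law $P_u(\xi)$.

Under $\tilde\mu$, given $x$, the strings $X'_{\Lambda_i^x}$ are independent with laws $\Pi_{u_i^x}(\xi_i^x,\cdot)$. By Hoeffding's inequality, a fixed deviation of their frequencies from $e_u^x\Pi_u$ has exponentially small probability. Such a deviation has probability $o(1)$ under $\mu$, by (19) and the inequality

$$\mu(E)\le\frac{D(\mu\|\tilde\mu)+\log2}{\log(1/\tilde\mu(E))}.$$

Together with (20), this gives $e_u^{X'}=e_u^X\Pi_u+o_P(1)$ for each fixed $u$. By symmetry, $e_u^X=e_u^X\Pi_u^2+o_P(1)$. The invariant row vectors of $\Pi_u^2$ are the multiples of $P_u$, so

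$$e_u^X(\xi)=\omega_u^XP_u(\xi)+o_P(1). \tag{21}$$

If $u$ is not a cell, some $\xi$ either cannot occur with $u$ or occurs only with an input outside $\mathcal Y^*$. Then (13) and (21) give $\omega_u^X=o_P(1)$. Applying this to all triples with $m\le d$ and letting $d\to\infty$, we conclude that all but $o_P(k)$ of the $u_i^X$ are cells.

*The weights are almost feasible.* By (13) and (21), $\sum_{u\in\mathcal U}\omega_u^X\nu_u=\beta Q+o_P(1)$. By (21) and the law of large numbers given $X$, the cells contribute

$$k\sum_{u\in\mathcal U}\omega_u^X\sum_l\nu_u(\alpha_l=a)+o_P(k)$$

occurrences of $a$ to $\alpha^X(Z)$. By Step 1 and (18), the total number of occurrences is $kP_{\mathsf A}(a)+o_P(k)$. So (4) holds up to $o_P(1)$. By compactness, $(\omega_u^X)_{u\in\mathcal U}$ is within $o_P(1)$ of a point $\omega(X)\in\Omega$.

Let $\nu_i^x$ be the distribution $\nu$ of $u_i^x$ when this triple is a cell, and $W(\cdot|f_i(x))$ otherwise. Then (21) proves (b).

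### Step 6: Fluctuations of the conditional information density

Let $z^{i,\zeta}$ be $z$ with its $i$-th coordinate replaced by $\zeta$. Bayes' rule gives

$$\frac{P(z^{i,\zeta}|x_J)}{P(z|x_J)}=\mathbb E\Big[\frac{W(\zeta|f_i(X'))}{W(z_i|f_i(X'))}\ \Big|\ x,J,z\Big].$$

Suppose that $u=u_i^x$ is a cell, and put $\Lambda=\Lambda_i^x$. Outside the event counted in (20), the integrand equals

$$\frac{\nu_u(\zeta)}{\nu_u(z_i)}\cdot\frac{q_u(X'_\Lambda|\zeta)}{q_u(X'_\Lambda|z_i)}.$$

Both expressions are uniformly bounded. The second factor has mean $1$ when $X'_\Lambda$ has law $q_u(\cdot|z_i)$. Since the sets $\Lambda_i^x$ are disjoint, (19) gives

$$\sum_i\mathbb ED\big(\mu_{X'_{\Lambda_i^X}|X,J,Z}\,\big\|\,q_{u_i^X}(\cdot|Z_i)\big)=o(k).$$

Pinsker's inequality, (20), and the fact that almost all triples are cells now yield

$$\sum_{i,\zeta}\mathbb E\Big|\frac{P(Z^{i,\zeta}|X_J)}{P(Z|X_J)}-\frac{\nu_i(\zeta)}{\nu_i(Z_i)}\Big|=o(k).$$

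Both ratios are bounded away from $0$ and $\infty$. The same estimate therefore holds for the squared difference of their logarithms. Given $(X,J)$, the coordinates of $Z$ are independent, so the Efron–Stein inequality gives

$$\mathbb E\,\mathrm{Var}\Big[\log P(Z|X_J)-\sum_i\log\nu_i(Z_i)\ \Big|\ X,J\Big]=o(k).$$

The quantity in brackets equals $F_2-F$ plus a function of $(X,J)$. This proves (c). ∎

## Appendix B: Proof of Theorem 2

Let $\Gamma=\lambda_sk[\mathsf d_s(S,\hat S)-\bar{\mathsf d}_s(X,\hat S)]$. Given $(X,Z)$, this is a sum of $k$ independent, bounded, centered variables. Thus $\Gamma=O_P(\sqrt k)$, and success outside $\mathcal G$ has probability $o(1)$.

Fix $\kappa>0$. The event $\{(X,Z)\in\mathcal G,\ X\notin\mathcal T\}$ has probability at most $\kappa$. If $P_{\mathsf X}^k(\mathcal T)<\kappa$, the success probability is at most $2\kappa+o(1)$. Along the remaining blocklengths, condition on $X\in\mathcal T$ and apply Theorem 1.

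Success implies $\Gamma\le\Delta$. Since $J$ is independent of the system, $\Delta_J=\delta_k\Delta+O_P(\sqrt{\delta_kk})$. On success, therefore,

$$\Delta_{J^c}\ge\Gamma-o_P(\sqrt k),\qquad\Delta_J\ge-o_P(\sqrt k).$$

Lemma 1 with $\gamma=k^{1/4}$ then gives, on success,

$$\Gamma-o_P(\sqrt k)\le F\le\imath-\sum_j\jmath(X_j)+o_P(\sqrt k).$$

Use Theorem 1(c) and $\imath\le nC+F_1+F_2$. With $r=r(X)$ and $t=c(X,J)/\sqrt k-r$, success implies

$$F_1/\sqrt k\ge t-o_P(1),\qquad\Gamma/\sqrt k\le F_2/\sqrt k+t+r+o_P(1).$$

By Theorem 1(a), the variance of $\Gamma/\sqrt k$ given $(X,Z,J)$ is $\sigma_s^2+o_P(1)$ on $\mathcal G$. By the Berry–Esseen theorem, there is $\tau_k\to0$ such that the conditioned success probability is at most

$$\mathbb E\Big[\mathbf 1\Big\{\frac{F_1}{\sqrt k}\ge t-\tau_k\Big\}\ \Phi\Big(\frac{F_2/\sqrt k+t+r}{\sigma_s}\Big)\Big]+o(1). \tag{22}$$

Given $(X,J)$, the numbers $t$ and $r$ are fixed, and $(F_1,F_2)$ is a sum of independent, bounded, centered vectors. We claim that the conditional expectation in (22) is at most $\Psi(r)+o(1)$. The claim is uniform over $t\in\mathbb R$, over bounded $r$, and over words whose normalized covariance is within $o(1)$ of $\Sigma(\Omega)$.

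If not, take a violating subsequence along which $\omega(x)$ and $r$ converge, and $t$ converges in $[-\infty,\infty]$. If the limit of $t$ is infinite, the expectation tends to zero by tightness. If it is finite, $(F_1,F_2)/\sqrt k$ converges in law to $(T_1,T_2)$, possibly degenerate. The limiting integrand is upper semicontinuous, so the limit superior is at most the probability in (5). Both cases are contradictions.

By Theorem 1(b) and tightness of $r(X)$, (22) is at most $\mathbb E[\Psi(r(X))\mid X\in\mathcal T]+o(1)$. Removing the conditioning, the success probability is at most $2\kappa+\mathbb E\Psi(r(X))+o(1)$. Since $\Psi$ is bounded and continuous, letting $k\to\infty$ and then $\kappa\to0$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

In regime (J), read $\Omega_0$ and $\Psi_0$ for $\Omega$ and $\Psi$.

*Choice of parameters.* Fix $K,\varepsilon>0$, and encode only the types with $\|\hat P-P_{\mathsf X}\|_1\le K/\sqrt k$. On these, $r$ is bounded. By the Lipschitz property, finitely many pairs $(\omega,t)$ suffice for each such $r$ to have a pair with

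$$\mathbb P[T_1>t,\ G<T_2+t+r]\ge\Psi(r)-\varepsilon. \tag{23}$$

The strict inequality $T_1>t$ is obtained by lowering $t$ slightly. The left side of (23) is lower semicontinuous in $\omega$. We may therefore move $\omega$ slightly toward $\Omega_0$ and assume $\varrho_\omega>0$.

*Existence of the template.* Consider first the real counts $k\omega_uP_u(\xi)$ and $k\varrho_\omega(a)q(b|a)$. By (4), their expected joint counts of letters and labels are exactly $kP_{\mathsf{XA}}$. Constraints with positive multipliers are tight at $P_{\mathsf{XA}}$, and $n=\beta k+O(\sqrt k)$. So, once the $n_{u,\xi}$ are fixed, all the linear requirements on the template hold within $O(\sqrt k)$.

Consider the linear map from $(k_{a,b})$ to the letter counts, the total $\bar{\mathsf d}_s$ and, in regime (J), the total $\mathsf d_x$. It is onto. In regime (J) this is part of (A1). In regime (S) it holds because $R>0$ prevents $\bar{\mathsf d}_s$ from depending on $b$ alone on $\mathcal X\times\mathcal A$.

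A correction of size $O(\sqrt k)$ thus meets all the requirements, and the counts remain positive. Round them while preserving the letter counts, leaving a constant margin in the total $\mathsf d_x$.

*Codebook size.* Use the notation (7) with $\nu_i=\nu_{u_i}$, conditioning on $x$ and the selected layout. Let $\Delta$ and $\Gamma$ be computed from the labels that this layout produces. The probability $p_{\rm fit}$ is a product of multinomial coefficients divided by the size of the type class. All empirical distributions are within $O(k^{-1/2})$ of their positive nominal values, so Stirling's formula gives

$$-\log p_{\rm fit}=\sum_{u,\xi}n_{u,\xi}\log P_u(\xi)+\sum_{a,b}k_{a,b}\log q(b|a)-\log P_{\mathsf X}^k(x)+O(\log k).$$

Every cell satisfies $P_u(\xi)=q_u(\xi|\zeta)\nu_u(\zeta)/W(\zeta|\phi_u(\xi))$ for all $\zeta$. By (3), the three main terms above add up to $\sum_j\jmath(x_j)+\Delta-\imath_2$ for every channel output. In particular, $\Delta-\imath_2$ is constant. Using (9) and $\mathbb E\imath_1+\mathbb E\imath_2=nC$, we obtain

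$$\Delta=F_2+(t+r)\sqrt k+O(1),\qquad\log M_{\hat P}=\mathbb E\imath_1+t\sqrt k+O(\log k). \tag{24}$$

*Encoding and decoding errors.* No layout fits with probability at most $e^{-k}$.

The encoder's selection depends only on the source-side bijections. Hence the channel-side bijection of each unused layout is uniform and independent of $Z$. Its cell sequence is uniform on a type class, and $\sum_u(n_u/n)\nu_u=Q+O(1/k)$. For every $z$,

$$\mathbb E\prod_i\nu_{u_i}(z_i)\le(n+1)^{|\mathcal U|}\prod_i\sum_u\frac{n_u}n\nu_u(z_i)\le k^{O(1)}Q(z).$$

By Markov's inequality and a union bound over layouts and types, some unused layout passes (10) with probability at most $k^{O(1)}e^{-k^{1/4}}$. By (24), the selected layout passes when $F_1>t\sqrt k+o(\sqrt k)$.

*Distortions.* The joint type of $x$ and the labels of the selected layout tends to $P_{\mathsf{XA}}$ in probability. In regime (S), the observable constraint therefore holds with probability $1-o(1)$. In regime (J), it holds by construction. In both regimes the semantic constraint holds when $\Gamma\le\Delta-O(1)$.

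Given the channel output, $\Gamma/\sqrt k$ is asymptotically $\mathcal N(0,\sigma_s^2)$. Hence $(F_1,F_2,\Gamma)/\sqrt k$ converges in law to $(T_1,T_2,G)$ along any sequence of encoded types that use the same pair $(\omega,t)$. By (23) and (24), the success probability given $x$, averaged over the codebooks, is at least $\Psi(r(x))-\varepsilon-o(1)$, uniformly over the encoded types.

Average over $X$ and select a deterministic codebook. Letting $k\to\infty$, then $K\to\infty$ and $\varepsilon\to0$, proves the theorem. ∎

## References

[1] S. Shao, C. Qi, J. Dai, W. Dai, and H. Xiong, "On the nonasymptotic bounds of joint source-channel coding with hierarchical sources," arXiv:2603.15249, 2026.

[2] J. Liu, S. Shao, W. Zhang, and H. V. Poor, "An indirect rate-distortion characterization for semantic sources: General model and the case of Gaussian observation," *IEEE Trans. Commun.*, vol. 70, no. 9, 2022.

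[3] D. Wang, A. Ingber, and Y. Kochman, "The dispersion of joint source-channel coding," arXiv:1109.6310, 2011.

[4] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 59, no. 5, 2013.

[5] V. Kostina and S. Verdú, "Nonasymptotic noisy lossy source coding," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, 2016.

[6] H. Yang, Y. Shi, S. Shao, and X. Yuan, "Indirect lossy source coding with observed source reconstruction: Nonasymptotic bounds and second-order asymptotics," *IEEE Trans. Commun.*, vol. 73, no. 6, 2025.

[7] Y. Kochman, O. Ordentlich, and Y. Polyanskiy, "A lower bound on the expected distortion of joint source-channel coding," arXiv:1902.07979, 2019.

[8] Z. Reznic, M. Feder, and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.

[9] M. Gastpar, B. Rimoldi, and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, vol. 49, no. 5, 2003.

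[10] P. Minero, S. H. Lim, and Y.-H. Kim, "Hybrid coding: An interface for joint source-channel coding and network communication," arXiv:1306.0530, 2013.

[11] X. Li and C. T. Li, "New second-order achievability bounds for coding with side information via type deviation convergence," preprint, 2025.

[12] L. Zhou, "Exact second-order asymptotics for the discrete Wyner–Ziv problem," arXiv:2610.11998, 2026.

[13] Z. Baghali Khanian, M. Hayashi, D. Leung, F. Salek, and G. Smith, "Joint source–channel coding over classical–quantum channels: Second-order asymptotics and logarithmic terms," arXiv:2612.47863.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.

[15] E. Friedgut, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica*, vol. 18, no. 1, 1998.

[16] J. Bourgain, "On the distribution of the Fourier spectrum of Boolean functions," *Israel J. Math.*, vol. 131, 2002.

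[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, 1974.

[19] R. Ahlswede, P. Gács, and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 34, 1976.
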